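# Estimating Order Statistics in Gaussian Noise: The Worst-Case MMSE Under a Dependence Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how large the Minimum Mean Square Error (MMSE) of estimating a sorted vector from its sorted noisy version can be. The noise is Gaussian with variance $\sigma^2$, and the $n$ data are exchangeable, with second moment at most one and total correlation at most $R$. First, for bounded $\sigma$ and all $n$ and $R$, the worst-case MMSE is shown to have order $\sigma^2\sqrt{n\bar R}/\log(2+\sigma\bar R)$, where $\bar R=\min\{n,R+1/\sigma\}$. Thus, for fixed $\sigma$, the sublinear growth found by Dytso, Cardone and Poor for Gaussian data holds uniformly over this class. It cannot be improved beyond $\sqrt n$ for independent data, or beyond $n/\log n$ in general. Next, when $\sigma$ is bounded, $\sigma R\to\infty$ and $R/n\to0$, the leading constant is shown to be $\pi^2/\sqrt6$. Finally, for independent data, the order is determined at every noise level.

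## I. Introduction

Sorted data are often released only after noise has been added to each entry, for example to protect the individuals involved. Dytso, Cardone and Poor [1] proposed to measure the resulting loss by the MMSE of the sorted data given the sorted noisy data, and they developed this framework for exchangeable priors. For $n$ independent and identically distributed (i.i.d.) Gaussian data in Gaussian noise, they proved that the MMSE is $o(n)$, whereas the MMSE of the unsorted data is linear in $n$.

Their proof bounds the MMSE by the variance of the sorted vector, so it depends on the particular prior and makes no use of the observation. One is led to ask: *How far below $n$ can the MMSE be guaranteed to lie, and how much of this gain is due to independence?*

We answer this question for Gaussian noise of bounded variance and exchangeable data with a bounded second moment.

### A. Related Work

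For i.i.d. data, the variance of the sorted vector is at most $n$ times the expected squared Wasserstein-2 distance between the empirical and true distributions. In the Gaussian case this bound has order $\log\log n$ [2], with leading constant one [3, Theorem 1]. It is $O(\sqrt n)$ when a moment of order greater than four is finite [4], and two-point distributions attain this order [2]. These bounds ignore the observation. Under a second moment constraint alone, they cannot be uniformly sublinear (Remark 3).

Arbitrarily dependent data lead to deconvolution. For fixed Gaussian noise, the minimax squared Wasserstein-2 risk of estimating a mixing distribution has order $1/\log n$ under higher moment assumptions [5]. The empirical distribution of bounded means is estimated in [6], [7], and vanishing noise under Wasserstein-1 loss is treated in [8]. The rate $n/\log n$ at one end of our results is therefore the expected one. To the best of our knowledge, the joint dependence on $n$, $\sigma$ and $R$ and the leading constant are new.

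Several of our tools come from earlier work. Deconvolution kernels and lower bounds by oscillating perturbations are classical [9]. Lemma 5 is a variant of Rio's comparison of the Wasserstein and Zolotarev distances [10], whose sharp constant is in [11]. Our variant keeps a negative quadratic term, used as in offset Rademacher bounds [12]. Lemma 6 rests on an extremal kernel of Krein and Sz.-Nagy [13], [14]. Conditioning on one coordinate at a time follows Marton [15], and Lemma 7 is an entropy analogue of Plackett's bound on the mean difference [16].

### B. Contributions

For Gaussian noise and exchangeable data with second moment at most one, we prove the following.

1. We find the *order of the worst-case MMSE* for bounded $\sigma$ and every amount of dependence, together with its *leading constant* when $1/\sigma\ll R\ll n$ (Section III).
2. We give a nonasymptotic *upper bound*, which remains valid without exchangeability (Section IV).
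3. We construct lattice *priors that match this bound* (Section V).
4. For i.i.d. data we also treat the *high noise regime*. The worst-case MMSE is sublinear if and only if $\sigma=o(\sqrt{n/\log n})$ (Section VI).

## II. Notation, Definitions and System Model

As in [1], $\vec{\mathbf X}=(X_{(1)},\dots,X_{(n)})$ is the nondecreasing rearrangement of $\mathbf X$, and $\mathrm{mmse}(\mathbf V|O)=\mathbb E\|\mathbf V-\mathbb E[\mathbf V|O]\|^2$. We write $\varphi$ for the standard normal density, $*$ for convolution, $D$ for relative entropy, and $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$. Logarithms are natural. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

The channel is $\mathbf Y=\mathbf X+\sigma\mathbf Z$, where $\mathbf Z\sim\mathcal N(\mathbf 0_n,\mathbf I_n)$ is independent of $\mathbf X$.

**Definition 1.** If $X_i$ has law $\mu_i$, the *total correlation* [17] of $\mathbf X$ is
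$$\mathrm{TC}(\mathbf X)=D(P_{\mathbf X}\,\|\,\mu_1\otimes\cdots\otimes\mu_n).$$
For $R\in[0,\infty]$, the *worst-case MMSE* is
$$M_n(\sigma,R)=\sup\left\{\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y}):\ \mathbf X\text{ exchangeable},\ \mathbb E\|\mathbf X\|^2\le n,\ \mathrm{TC}(\mathbf X)\le R\right\}.$$

The case $R=0$ is that of i.i.d. data, and $R=\infty$ allows any exchangeable dependence. For exchangeable $\mathbf X$, the law of $\vec{\mathbf X}$ given $\mathbf Y=\mathbf y$ is unchanged when $\mathbf y$ is permuted. Hence $\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})=\mathrm{mmse}(\vec{\mathbf X}|\mathbf Y)$.

A *replica* of a random element given an observation $O$ is a conditionally independent copy given $O$. We mark it by a superscript $\circ$, so that
$$\mathrm{mmse}(\vec{\mathbf X}|O)=\tfrac12\,\mathbb E\|\vec{\mathbf X}-\vec{\mathbf X}^\circ\|^2. \tag{1}$$

In the proofs we divide the data by $\sigma$, which divides the MMSE by $\sigma^2$. This gives the *normalized model*
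$$\mathbf Y=\mathbf X+\mathbf Z,\qquad \mathbb E\|\mathbf X\|^2\le nK^2,\qquad K=1/\sigma .$$

We will also use two instances of the Cauchy–Schwarz inequality. For $v\ge0$ and $h>0$,
$$\Big(\int\sqrt{v(t)}\,dt\Big)^2\le\pi K\int\Big(1+\frac{t^2}{K^2}\Big)v(t)\,dt, \tag{2}$$
$$\Big(\sum_{x\in h\mathbb Z}\sqrt{v(x)}\Big)^2\le\Big(1+\frac{\pi K}{h}\Big)\sum_{x\in h\mathbb Z}\Big(1+\frac{x^2}{K^2}\Big)v(x). \tag{3}$$

## III. On the Worst-Case MMSE

Fix $\sigma_0\ge1$. The results of this section are proved over Sections IV and V.

**Theorem 1.** For all $n\ge1$, $0<\sigma\le\sigma_0$ and $R\in[0,\infty]$,
$$M_n(\sigma,R)\asymp\frac{\sigma^2\sqrt{n\bar R}}{\log(2+\sigma\bar R)},\qquad \bar R=\min\Big\{n,\ R+\frac1\sigma\Big\},$$
with constants that depend only on $\sigma_0$.

Taking $R=0$ and $R=\infty$ gives the two extreme cases.

**Corollary 2.** For $0<\sigma\le\sigma_0$,
$$M_n(\sigma,0)\asymp\min\{n\sigma^2,\ \sigma^{3/2}\sqrt n\},\qquad M_n(\sigma,\infty)\asymp\frac{n\sigma^2}{\log(2+n\sigma)} .$$

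Between these extremes, our bounds agree in the leading constant.

**Theorem 3.** Along any sequence with $\sigma\le\sigma_0$, $\sigma R\to\infty$ and $R/n\to0$,
$$M_n(\sigma,R)=(1+o(1))\,\frac{\pi^2}{\sqrt6}\,\frac{\sigma^2\sqrt{nR}}{\log(\sigma R)} .$$

**Remark 1.** The upper bounds do not use exchangeability, and the lower bounds hold for estimators that see $\mathbf Y$. Theorems 1 and 3 therefore remain true if exchangeability is dropped from Definition 1, whether $\vec{\mathbf Y}$ or $\mathbf Y$ is observed.

## IV. An Upper Bound for All Priors

We split the error at a frequency $\omega$. Below $\omega$ it is controlled by the observation, and above $\omega$ by the total correlation.

**Theorem 4.** In the normalized model, let $K\ge1$ and $\mathrm{TC}(\mathbf X)\le R$, with $\mathbf X$ not necessarily exchangeable. For all $\eta\in(0,1)$ and $\omega\ge1$,
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\le\frac{(1+\eta)^2\pi^2}{\sqrt6\,\omega^2}\sqrt{n\min\{R,3n/2\}}+C_\eta\,\omega^3e^{\omega^2/2}\sqrt{nK}, \tag{4}$$
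where $C_\eta$ depends only on $\eta$.

The proof uses three lemmas. The first replaces sorting by sums.

**Lemma 5.** For any $\mathbf x,\mathbf x^\circ\in\mathbb R^n$, there is a function $w$ with a 1-Lipschitz derivative such that, for all $\alpha\ge0$,
$$\frac{1-8\alpha}{4}\|\vec{\mathbf x}-\vec{\mathbf x}^\circ\|^2\le\sum_{i=1}^n\Big[w(x_i)-w(x_i^\circ)-\alpha w'(x_i)^2-\alpha w'(x_i^\circ)^2\Big].$$

*Proof:* Write $x_{(k)}=a_k+d_k$ and $x^\circ_{(k)}=a_k-d_k$. Both sequences are nondecreasing, so $|d_k-d_l|\le|a_k-a_l|$. We can therefore choose a 1-Lipschitz $w'$ with $w'(a_k)=d_k$ for all $k$. By Taylor's formula,
$$w(a_k+d_k)-w(a_k-d_k)\ge2d_k^2-d_k^2=d_k^2 .$$
Moreover, $|w'(a_k\pm d_k)|\le2|d_k|$. Sum over $k$ and use $\|\vec{\mathbf x}-\vec{\mathbf x}^\circ\|^2=4\sum_kd_k^2$. ∎

The other two lemmas are proved in Appendix A.

**Lemma 6.** For each $\eta>0$ there are real even functions $\kappa$ and $\rho$ such that:

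- $\kappa$ is a Schwartz function, $\int\kappa=1$, and $\hat\kappa$ vanishes outside $[-1,1]$;
- $\rho$ and $\rho'$ are bounded and decay faster than any power, and $\rho''=\delta_0-\kappa$ as distributions;
- $\|\rho\|_1\le(1+\eta)\pi^2/8$.

**Lemma 7.** Let $\ell\ge0$ be a random variable with $\mathbb E\ell=1$, and let $\ell^\circ$ be a replica of $\ell$ given any observation. Then
$$\mathbb E|\ell-\ell^\circ|\le\sqrt{\tfrac83\,\mathbb E[\ell\log\ell]}.$$

*Proof of Theorem 4:* Let $(\mathbf X^\circ,\mathbf Y^\circ)$ be a replica of $(\mathbf X,\mathbf Y)$ given $\vec{\mathbf Y}$. In particular, $\mathbf Y^\circ$ is a permutation of $\mathbf Y$. Define $\alpha$ by $1-8\alpha=1/(1+\eta)$, and apply Lemma 5 to $(\mathbf X,\mathbf X^\circ)$. The resulting $w$ is random, so we will take expectations only of quantities that do not involve it.

*Step 1: Splitting $w$.* Put $\kappa_\omega(x)=\omega\kappa(\omega x)$ and $\rho_\omega(x)=\rho(\omega x)/\omega$. Then $\rho_\omega''=\delta_0-\kappa_\omega$ and $\|\rho_\omega\|_1=\|\rho\|_1/\omega^2$.

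Define $\gamma$ by $\hat\gamma(\xi)=\hat\kappa(\xi/\omega)e^{\xi^2/2}$, so that $\gamma*\varphi=\kappa_\omega$ and $\int\gamma=1$. By Cauchy–Schwarz and Plancherel,
$$1\le\Lambda:=\int(1+|x|)|\gamma(x)|\,dx\le C(\|\hat\gamma\|_2+\|\hat\gamma''\|_2)\le C_\eta\,\omega^3e^{\omega^2/2}. \tag{5}$$
Since $w$ grows at most quadratically, $u=w*\gamma$ is well defined, and
$$w=u*\varphi+w''*\rho_\omega,\qquad |u''|\le\Lambda,\qquad|u'-w'|\le\Lambda. \tag{6}$$
We insert (6) into Lemma 5 and use $\sum_iu(Y_i)=\sum_iu(Y_i^\circ)$ and $|w''|\le1$. This gives
$$\frac{\|\vec{\mathbf X}-\vec{\mathbf X}^\circ\|^2}{4(1+\eta)}\le H+L+L^\circ, \tag{7}$$
where
$$H=\int\Big|\sum_i\big[\rho_\omega(X_i-t)-\rho_\omega(X_i^\circ-t)\big]\Big|\,dt,$$
$$L=\Big|\sum_i\big[u(Y_i)-(u*\varphi)(X_i)\big]\Big|-\alpha\sum_iw'(X_i)^2,$$
and $L^\circ$ is the same expression evaluated at $(\mathbf X^\circ,\mathbf Y^\circ)$.

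*Step 2: Low frequencies.* For $j\in\mathbb Z$, let $n_j$ be the number of indices $i$ with $\lfloor X_i\rfloor=j$. If $n_j>0$, let $S_j$ be the sum of $Z_i$ over these indices and let $\beta_j$ be the minimum of $|w'(X_i)|$ over them. By (6), $|u'(j)|\le\beta_j+2\Lambda$.

For each such index,
$$u(Y_i)=u(j)+u'(j)(Y_i-j)+\int u''(t)\tau_i(t)\,dt,$$
where $\tau_i(t)=|Y_i-t|$ for $t$ between $j$ and $Y_i$, and $\tau_i(t)=0$ otherwise. Averaging this identity over the noise, with $u$ held fixed, gives an identity for $(u*\varphi)(X_i)$. We subtract it and put $\bar\tau_i=\tau_i-\mathbb E[\tau_i|\mathbf X]$ to obtain
$$\begin{aligned}
L&\le\sum_{j:n_j>0}\big[(\beta_j+2\Lambda)|S_j|-\alpha n_j\beta_j^2\big]+\Lambda\int\Big|\sum_i\bar\tau_i(t)\Big|dt\\
&\le\sum_{j:n_j>0}\Big[\frac{S_j^2}{4\alpha n_j}+2\Lambda|S_j|\Big]+\Lambda\int\Big|\sum_i\bar\tau_i(t)\Big|dt=:\bar L .
\end{aligned}$$
The variable $\bar L$ does not involve $w$, and
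$$\mathbb E\bar L\overset{(a)}{\le}\Big(\frac1{4\alpha}+2\Lambda\Big)\sum_j\sqrt{\mathbb En_j}+\Lambda\int\Big(\sum_i\mathbb E\tau_i(t)^2\Big)^{1/2}dt\overset{(b)}{\le}C_\eta\Lambda\sqrt{nK}. \tag{8}$$
Step (a) uses the independence of the noise variables given $\mathbf X$, the bound $1_{\{n_j>0\}}\le\sqrt{n_j}$, and Jensen's inequality. Step (b) uses (2) and (3), together with $\sum_j(1+j^2/K^2)\mathbb En_j\le5n$ and
$$\int\Big(1+\frac{t^2}{K^2}\Big)\tau_i(t)^2dt\le(1+|Z_i|)^3\Big(1+\frac{(|X_i|+1+|Z_i|)^2}{K^2}\Big).$$
Likewise, $L^\circ$ is at most a variable that has the law of $\bar L$.

*Step 3: High frequencies.* We always have $H\le2n\|\rho_\omega\|_1$. Suppose now that $R<\infty$. Let $\ell_i(x)$ be the density, with respect to $\mu_i$, of the law of $X_i$ given $X_1,\dots,X_{i-1}$. Then $\mathbb E\ell_i(x)=1$ for $\mu_i$-almost every $x$, and the chain rule gives
$$\sum_i\int\mathbb E[\ell_i(x)\log\ell_i(x)]\,\mu_i(dx)=\mathrm{TC}(\mathbf X)\le R .$$
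Lemma 7 and Cauchy–Schwarz then yield
$$\sum_i\int\mathbb E|\ell_i(x)-\ell_i^\circ(x)|\,\mu_i(dx)\le\sqrt{8nR/3}. \tag{9}$$

For each $t$, the sum
$$G(t)=\sum_i\Big[\rho_\omega(X_i-t)-\int\rho_\omega(x-t)\ell_i(x)\,\mu_i(dx)\Big]$$
consists of martingale differences, so $\mathbb EG(t)^2\le\sum_i\mathbb E\rho_\omega(X_i-t)^2$. Since $\int(1+s^2)\rho_\omega(s)^2ds\le C_\eta$ for $\omega\ge1$, inequality (2) gives $\mathbb E\|G\|_1\le C_\eta\sqrt{nK}$. By the triangle inequality,
$$H\le\|G\|_1+\|G^\circ\|_1+\|\rho_\omega\|_1\sum_i\int|\ell_i-\ell_i^\circ|\,d\mu_i .$$
Combining this with (9) and the first bound on $H$, we find for all $R\le\infty$ that
$$\mathbb EH\le\frac{(1+\eta)\pi^2}{8\omega^2}\sqrt{\tfrac83\,n\min\{R,3n/2\}}+C_\eta\sqrt{nK}. \tag{10}$$

By (1) and (7), the MMSE is at most $2(1+\eta)(\mathbb EH+2\mathbb E\bar L)$. Substituting (5), (8) and (10) proves (4). ∎

## V. Matching Lower Bounds

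All priors in this section are supported on a lattice, where the MMSE can be bounded by counting.

**Lemma 8.** Let $\mathbf X$ be exchangeable with entries in $h\mathbb Z$, and let $\mathbf X^\circ$ be a replica given $\mathbf Y$. With $N(x)=|\{i:X_i=x\}|$,
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\ge\frac{h^2}4\sum_{x\in h\mathbb Z}\mathbb E|N(x)-N^\circ(x)| .$$

*Proof:* The sum $\sum_x|N(x)-N^\circ(x)|$ is at most twice the number of $k$ with $X_{(k)}\ne X^\circ_{(k)}$. Each such $k$ contributes at least $h^2$ to $\|\vec{\mathbf X}-\vec{\mathbf X}^\circ\|^2$. Now apply (1). ∎

### A. Independent Data

**Theorem 9.** In the normalized model, there are i.i.d. data with $\mathbb EX_1^2<K^2$ such that, for all $n$,
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\ge\begin{cases}c\min\{n,\sqrt{nK}\},&K\ge1,\\[2pt] c\min\big\{nK^2,\ K\sqrt{n\log(e/K^2)}\big\},&K\le1,\end{cases}$$
where $c$ is an absolute constant.

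*Proof:* For i.i.d. lattice data, put
$$q(x)=\mathbb E\big[1_{\{X_1=x\}}\,\mathbb P(X_1\ne x|Y_1)\big].$$
Then $V=N(x)-N^\circ(x)$ is a sum of $n$ i.i.d. symmetric variables with values in $\{-1,0,1\}$. With $\lambda=2nq(x)$, we have $\mathbb EV^2=\lambda$ and $\mathbb EV^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|V|\ge\lambda/\sqrt{1+3\lambda}$. By Lemma 8,
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\ge\frac{h^2}8\sum_x\min\{nq(x),\sqrt{nq(x)}\}. \tag{11}$$

If $K\ge1$, let $h=1$ and let $X_1$ be uniform on the integers in $[-K,K]$. Let $x$ be any of these integers other than the largest. When $X_1=x$ and $Z_1\ge1/2$, the value $x+1$ has posterior probability at least that of $x$. Hence $q(x)\ge c/K$ for $2\lfloor K\rfloor$ values of $x$, and (11) gives the first bound.

If $K\le1$, put $h^2=\log(e/K^2)$ and $p=K^2/(4h^2)$. Let $X_1=h$ with probability $p$, and $X_1=0$ otherwise. When $X_1=h$ and $Z_1\le0$, the posterior odds of $h$ are at most $pe^{h^2/2}/(1-p)\le1$. Hence $q(h)\ge p/4$, and (11) gives the second bound. ∎

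### B. Dependent Data

We now use the dependence to move a random amount of mass between the even and odd points of a lattice. The lattice is just fine enough for the noise to hide this movement. Constants in the rest of this section may depend on $\sigma_0$.

**Theorem 10.** In the normalized model, let $1/\sigma_0\le K<r\le n$. There is a mixture of i.i.d. priors with $\mathbb EX_1^2<K^2$ and $\mathrm{TC}(\mathbf X)\le r$ such that
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\ge\frac{1-o(1)}{\sqrt{1+6r/n}}\cdot\frac{\pi^2}{\sqrt6}\,\frac{\sqrt{nr}}{\log(r/K)} .$$
Here $o(1)$ depends only on $r/K$ and $\sigma_0$, and vanishes as $r/K\to\infty$.

Fix an even probability density $g$ with variance at most $1/(2\sigma_0^2)$, such that $g(x)\asymp(1+x^4)^{-1}$ and $\hat g$ is supported in an interval $[-\Omega,\Omega]$. A normalized dilation of $(\sin x/x)^4*1_{[-1,1]}$ has these properties. The following lemma is proved in Appendix B.

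**Lemma 11.** Let $\omega\ge\Omega+\pi$, $h=\pi/\omega$, $z\in\mathbb R$ and $a\in[-1,1]$. Then
$$\nu_{z,a}(x)=h\,g(x-z)(1+a\cos\omega x),\qquad x\in h\mathbb Z,$$
is a probability mass function with mean $z$ and the same variance as $g$. Moreover,
$$D(\nu_{z,a}\|\nu_{z,0})=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}, \tag{12}$$
$$D(\nu_{z,a}*\varphi\,\|\,\nu_{z,0}*\varphi)\le Ca^2\omega^4e^{-(\omega-\Omega)^2}. \tag{13}$$

*Proof of Theorem 10:* Set
$$t=\sqrt{\log(r/K)},\quad\omega=t+\Omega+\pi,\quad\varepsilon=\sqrt{\frac{6r}{n+6r}},\quad m=1+\Big\lfloor\frac K{2\omega}\Big\rfloor,$$
and let $z_b=(b-1)\omega$ for $b=1,\dots,m$.

Draw $\Theta_1,\dots,\Theta_m$ uniformly from $[-1,1]$ and $B_1,\dots,B_n$ uniformly from $\{1,\dots,m\}$, all independently. Given these, draw the $X_i$ independently, with $X_i\sim\nu_{z_b,\varepsilon\Theta_b}$ when $B_i=b$. Given $\boldsymbol\Theta$ alone, the data are i.i.d. with law
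$$\mu_{\boldsymbol\Theta}=\frac1m\sum_b\nu_{z_b,\varepsilon\Theta_b}.$$
Their unconditional marginal is $\mu_{\mathbf 0}$.

*Step 1: The constraints.* Since $0\le z_b\le K/2$, we have $\mathbb EX_1^2\le K^2/4+1/(2\sigma_0^2)<K^2$. Also,
$$\mathrm{TC}(\mathbf X)\overset{(a)}{\le}n\,\mathbb ED(\mu_{\boldsymbol\Theta}\|\mu_{\mathbf 0})\overset{(b)}{\le}n\sum_{j\ge1}\frac{\varepsilon^{2j}}{(2j-1)\,2j\,(2j+1)}\le\frac{n\varepsilon^2}{6(1-\varepsilon^2)}=r .$$
Both (a) and (b) use the convexity of relative entropy, and (b) also uses (12).

*Step 2: The output reveals little about $\Theta_b$.* Let $\boldsymbol\Theta_{-b}$ denote the other coordinates of $\boldsymbol\Theta$. Then
$$\begin{aligned}
I(\Theta_b;\mathbf Y)&\overset{(c)}{\le}I(\Theta_b;\mathbf Y\,|\,\mathbf B,\boldsymbol\Theta_{-b})\\
&\overset{(d)}{\le}\frac nm\,\mathbb ED(\nu_{z_b,\varepsilon\Theta_b}*\varphi\,\|\,\nu_{z_b,0}*\varphi)\\
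&\overset{(e)}{\le}C\frac rK\,\omega^5e^{-(t+\pi)^2}\le C\omega^5e^{-2\pi t}=:\delta .
\end{aligned}$$
Step (c) holds because $\Theta_b$ is independent of $(\mathbf B,\boldsymbol\Theta_{-b})$. Step (d) bounds mutual information by the average divergence from the output law at $\Theta_b=0$. Step (e) uses (13), $n\varepsilon^2\le6r$ and $m\ge K/(2\omega)$.

Let $(\mathbf X^\circ,\boldsymbol\Theta^\circ)$ be a replica given $\mathbf Y$. By data processing, $I(\Theta_b;\Theta_b^\circ)\le\delta$. Two independent uniform variables on $[-1,1]$ have mean distance $2/3$, so Pinsker's inequality gives
$$\mathbb E|\Theta_b-\Theta_b^\circ|\ge\tfrac23-\sqrt{2\delta}. \tag{14}$$

*Step 3: The counts differ.* The windows $\{x:|x-z_b|<\omega/2\}$ are disjoint. By Chebyshev's inequality, $\nu_{z_b,0}$ has mass at most $2/\omega^2$ outside its own window. Since $|\cos\omega x|=1$ on the lattice, the triangle inequality gives
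$$\begin{aligned}
\sum_x|\mu_{\boldsymbol\Theta}(x)-\mu_{\boldsymbol\Theta^\circ}(x)|&=\frac\varepsilon m\sum_x\Big|\sum_b(\Theta_b-\Theta_b^\circ)\nu_{z_b,0}(x)\Big|\\
&\ge\frac\varepsilon m\Big(1-\frac4{\omega^2}\Big)\sum_b|\Theta_b-\Theta_b^\circ| .
\end{aligned} \tag{15}$$
Given $\boldsymbol\Theta$, each $N(x)$ is binomial. Hence, by (3),
$$\sum_x\mathbb E|N(x)-n\mu_{\boldsymbol\Theta}(x)|\le\sum_x\sqrt{n\mu_{\mathbf 0}(x)}\le C\sqrt{n\omega K}, \tag{16}$$
and the same holds for the replica. Lemma 8 and (14)–(16) now give
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\ge\frac{\pi^2}{4\omega^2}\Big[n\varepsilon\Big(1-\frac4{\omega^2}\Big)\Big(\frac23-\sqrt{2\delta}\Big)-C\sqrt{n\omega K}\Big].$$
Here $n\varepsilon=\sqrt{6nr/(1+6r/n)}$, with $r\le n$. As $r/K\to\infty$, we have $\omega^2\sim\log(r/K)$, $\delta\to0$ and $\omega K/r\to0$. The theorem follows. ∎

**Remark 2.** The framework of [1] assumes that $\mathbf X$ has a density, and the lower bounds survive this restriction. Replace $\mathbf X$ by $\mathbf X+s\mathbf U$, with $\mathbf U$ an independent standard Gaussian vector. The total correlation does not increase, and the moment constraint still holds for small $s$. By revealing $\mathbf U$ to the estimator and using that sorting is 1-Lipschitz, we see that the square root of the MMSE decreases by at most $s\sqrt n$.

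### C. Proofs of Theorems 1 and 3

We work in the normalized model. Put $r=\min\{R,n\}$ and $K_1=\max\{K,1\}$, so that $K_1\asymp K$. Theorem 4 applies with $K_1$ in place of $K$.

*Proof of Theorem 1:* If $K_1\ge n$, the claimed order is $n$, and the MMSE is at most $\mathbb E\|\vec{\mathbf X}-\vec{\mathbf Y}\|^2\le n$. Otherwise $K_1+r\asymp\bar R$, and we take $\eta=1/2$ and $\omega^2=1+\frac12\log(1+r/K_1)$ in (4). Both terms are then at most
$$\frac{C\sqrt{n(K_1+r)}}{\log(2+r/K_1)},$$
which has the claimed order.

For the lower bound, let $C_0$ be a large constant. If $r\ge C_0K$, then $\bar R\asymp r$ and Theorem 10 applies. If $r<C_0K$, the claimed order is $\min\{n,\sqrt{nK}\}$ and Theorem 9 applies. ∎

*Proof of Theorem 3:* The lower bound is Theorem 10 with $r=R$. For the upper bound, take $\omega^2=(1-\eta)\log(R/K)$ in (4). The second term is at most $C_\eta\,\omega^3(R/K)^{-\eta/2}\sqrt{nR}$, up to a factor depending on $\sigma_0$. It is therefore negligible compared with the first. Now let $\eta\to0$. ∎

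## VI. High Noise Regime

For i.i.d. data, the restriction on $\sigma$ can be removed.

**Theorem 12.** For all $n\ge1$ and $\sigma\ge1$, with absolute constants,
$$M_n(\sigma,0)\asymp\min\big\{n,\ \sigma\sqrt{n\log(2\sigma)}\big\}.$$

The lower bound is the second case of Theorem 9, and the upper bound is proved in Appendix C. Together with Corollary 2, this shows that $M_n(\sigma,0)=o(n)$ if and only if $\sigma=o(\sqrt{n/\log n})$.

**Remark 3.** Since $\mathsf{Var}(\vec{\mathbf X})$ bounds the MMSE at every noise level, its supremum over i.i.d. data with $\mathbb EX_1^2\le1$ is at least $M_n(\sqrt n,0)\ge cn$. The variance argument of [1, Corollary 9] therefore cannot give a uniformly sublinear bound on this class. For the same reason, the estimator $\mathbb E[\vec{\mathbf X}]$ proposed in [1] has linear worst-case error, although $O(\sqrt n)$ is achievable at every fixed $\sigma$.

## VII. Discussion

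The constant in Theorem 3 is the product
$$\frac{\pi^2}{\sqrt6}=\frac12\cdot4\cdot\frac{\pi^2}8\cdot\sqrt{\frac83},$$
whose factors come from (1) and Lemmas 5, 6 and 7. The alternating lattice matches the constants of Lemmas 5 and 6. The uniform law of the amplitudes matches that of Lemma 7 as $R/n\to0$.

Our lower bounds concern the worst prior in each class, and particular priors, such as the Gaussian one, can have a much smaller MMSE. We have not determined the leading constant when $\sigma R$ stays bounded or when $R/n$ does not vanish, nor the order for general $R$ when $\sigma$ is unbounded.

## Appendix A: Proofs of Lemmas 6 and 7

*Proof of Lemma 6:* We use the following result of Krein [13] and Sz.-Nagy [14], which is the kernel form of the second-order Bohr–Favard inequality. There is a real even $\rho_0\in L^1(\mathbb R)$ such that $\hat\rho_0(\xi)=-\xi^{-2}$ for $|\xi|\ge1$ and $\|\rho_0\|_1=\pi^2/8$.

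Take any real even $\kappa_1$ with the first property in the lemma, and put
$$\rho_1(x)=-\int_{|x|}^\infty(y-|x|)\kappa_1(y)\,dy .$$
The pair $(\kappa_1,\rho_1)$ has the second property. Thus $\hat\rho_1(\xi)=-\xi^{-2}$ for $|\xi|\ge1$, and $\rho_0-\rho_1$ has spectrum in $[-1,1]$.

This difference is an $L^1$ limit of real even Schwartz functions $s$ with spectrum in $[-1,1]$. To see this, first dilate it slightly, so that its spectrum lies inside $(-1,1)$. Then approximate it in $L^1$ by even, smooth, compactly supported functions. Finally, convolve these with a fixed real even Schwartz function whose transform equals one on that spectrum and vanishes outside $[-1,1]$.

For a sufficiently close approximation $s$, the functions $\rho=\rho_1+s$ and $\kappa=\kappa_1-s''$ have all three properties. ∎

*Proof of Lemma 7:* Let $F$ be the conditional distribution function of $\ell$ given the observation. Then
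$$\mathbb E|\ell-\ell^\circ|=2\int\mathbb E[F(s)(1-F(s))]\,ds .$$
By concavity, this can only increase if $F$ is replaced by $\mathbb EF$. We may therefore assume that $\ell$ and $\ell^\circ$ are independent.

Write $\ell=Q(U)$ and $\ell^\circ=Q(U^\circ)$, where $Q$ is nondecreasing and $U,U^\circ$ are independent and uniform on $[-1,1]$. Then
$$\mathbb E|\ell-\ell^\circ|=2\,\mathbb E[\ell\,\mathrm{sign}(U-U^\circ)]=2\,\mathbb E[\ell U].$$
For $\lambda>0$, the variational formula for relative entropy gives
$$\lambda\,\mathbb E[\ell U]\le\mathbb E[\ell\log\ell]+\log\frac{\sinh\lambda}\lambda\le\mathbb E[\ell\log\ell]+\frac{\lambda^2}6 .$$
Optimizing over $\lambda$ proves the lemma. ∎

## Appendix B: Proof of Lemma 11

On $h\mathbb Z$ we have $\cos\omega x=e^{\mathrm i\omega x}=\pm1$. Poisson summation gives
$$\sum_x\nu_{z,a}(x)e^{-\mathrm i\xi(x-z)}=\sum_{l\text{ even}}e^{\mathrm il\omega z}\hat g(\xi-l\omega)+a\sum_{l\text{ odd}}e^{\mathrm il\omega z}\hat g(\xi-l\omega). \tag{17}$$
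Since $\omega>\Omega$, the right side equals $\hat g(\xi)$ near $\xi=0$. This determines the total mass, the mean and the variance. It also shows that $\cos\omega x$ takes each of the values $\pm1$ with probability $1/2$ under $\nu_{z,0}$. Hence
$$D(\nu_{z,a}\|\nu_{z,0})=\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big],$$
whose power series is (12).

Next, write $(\nu_{z,a}*\varphi)(z+y)=f_0(y)+af_1(y)$. Since $h\le1$, at least $1/h$ lattice points lie within distance one of $z+y$. Keeping only these points gives $f_0(y)\ge c/(1+y^4)$.

By (17), $\hat f_1(\xi)$ is $e^{-\xi^2/2}$ times the sum over odd $l$. The terms of this sum have disjoint supports, contained in $\{|\xi|\ge\omega-\Omega\}$. Moreover, $\hat g$ and its first two derivatives are bounded, because $g$ has finite variance. Therefore
$$|\hat f_1(\xi)|+|\hat f_1''(\xi)|\le C(1+\xi^2)e^{-\xi^2/2}\,1_{\{|\xi|\ge\omega-\Omega\}} .$$
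Bounding relative entropy by the $\chi^2$ divergence and applying Plancherel's identity, we obtain
$$\begin{aligned}
D(\nu_{z,a}*\varphi\,\|\,\nu_{z,0}*\varphi)&\le a^2\int\frac{f_1^2}{f_0}\le Ca^2\int(1+y^4)f_1(y)^2\,dy\\
&\le Ca^2\big(\|\hat f_1\|_2^2+\|\hat f_1''\|_2^2\big)\le Ca^2\omega^4e^{-(\omega-\Omega)^2}.
\end{aligned}$$
This is (13). ∎

## Appendix C: Proof of the Upper Bound in Theorem 12

We work in the normalized model, with $K\le1$. The zero estimator has error at most $nK^2$. It remains to prove the bound $CbK\sqrt n$, where $b=4\sqrt{\log(e/K^2)}$.

Let $\mathbf X^\circ$ be a replica given $\mathbf Y$. The pairs $(X_i,X_i^\circ)$ are i.i.d., and each pair is exchangeable. Put $A(x)=|\{i:X_i\le x\}|$. The number of $k$ with $X_{(k)}\le x$ and $X^\circ_{(k)}>y$ is $(A(x)-A^\circ(y))_+$. Hence (1) and symmetry give the following form of a standard representation of the Wasserstein distance (see [2]):
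$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})=\sum_k\mathbb E(X^\circ_{(k)}-X_{(k)})_+^2=2\iint_{x<y}\mathbb E(A(x)-A^\circ(y))_+\,dx\,dy .$$

For $x<y$,
$$A(x)-A^\circ(y)\le\sum_i\Big[1_{\{X_i\le x,\,X_i^\circ>y\}}-1_{\{X_i^\circ\le x,\,X_i>y\}}\Big].$$
The right side is symmetric with variance $2np(x,y)$, where $p(x,y)=\mathbb P(X_1\le x,\ X_1^\circ>y)$. Therefore
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\le\sqrt{2n}\iint_{x<y}\sqrt{p(x,y)}\,dx\,dy .$$

We apply Cauchy–Schwarz with the weight $(1+x^2/b^2)(1+(y-x)^2/b^2)$, whose reciprocal has integral $\pi^2b^2/2$ over $\{x<y\}$. With $\Delta=X_1^\circ-X_1$ and $T=X_1^2+(X_1^\circ)^2$, this gives
$$\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\le\pi b\sqrt{n\,\mathbb EJ},\qquad J=\Delta^2\Big(1+\frac T{b^2}\Big)\Big(1+\frac{\Delta^2}{b^2}\Big).$$

On $\{|\Delta|\le b\}$ we have $J\le2(\Delta^2+T)\le6T$, and $\mathbb ET\le2K^2$.

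For the remaining event, write $\Delta=Z_1-Z_1^\circ$, where $Z_1^\circ=Y_1-X_1^\circ$. By symmetry, at the cost of a factor two we may restrict to $|Z_1|\ge|\Delta|/2$. There $T\le3X_1^2+8Z_1^2$. Since $X_1$ and $Z_1$ are independent,
$$\mathbb E\big[J1_{\{|\Delta|>b\}}\big]\le C\,\mathbb E[1+X_1^2]\ \mathbb E\big[(1+Z_1^6)1_{\{|Z_1|>b/2\}}\big]\le Ce^{-b^2/16}\le CK^2 .$$
Thus $\mathbb EJ\le CK^2$, as required. Multiplying by $\sigma^2=K^{-2}$ gives the stated bound. ∎
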